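\documentclass{amsart}
\usepackage{geometry,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}\def\by{\mathbf y}
\def\bz{\mathbf z}\def\bx{\mathbf x}\def\be{\mathbf e}\def\bff{\mathbf f}
\def\bg{\mathbf g}\def\bk{\mathbf k}\def\bc{\mathbf c}
\def\V{\mathbf V}\def\HH{\mathbf H}\def\LL{\mathbf L}
\def\F{\mathcal F}\def\CC{\mathcal C}\def\Sl{\mathcal S}\def\OO{\mathcal O}
\def\Lop{\mathcal L}\def\D{\mathcal D}
\def\curl{\operatorname{curl}}
\newcommand{\pf}[1]{\par\noindent\textsc{#1-} }

\title[Failure of null controllability for the Stokes system]{About the failure of null controllability for the Stokes system in rough star-shaped domains}
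\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We discuss the distributed null controllability of the Stokes system with no-slip condition in a three-dimensional star-shaped domain $\{|\bx|<R(\bx/|\bx|)\}$, with $R$ positive and continuous. In every such domain, the heat equation is null controllable from any open set in any time. We show that the Stokes system need not be. We construct a function $R$, uniformly close to any given smooth one and smooth except at one point, and an initial velocity which cannot be driven to rest in finite time, even by a force acting everywhere outside a small neighborhood of the singular boundary point. This domain is not Lipschitz. It follows that null controllability from relatively compact subsets fails for a generic continuous $R$. Moreover, the control cost is unbounded among smooth star-shaped domains uniformly close to a ball, whereas it is bounded for the heat equation. In our example, the least-squares functional of M\"unch and Pedregal has infimum zero and no critical point.
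\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $R$ be a positive continuous function on the unit sphere $\mathbb S^2$, and let
$$\Omega=\Omega_R=\{r\xi:\ \xi\in\mathbb S^2,\ 0\le r<R(\xi)\}\subset\mathbb R^3 .$$
Given a nonempty open set $\omega\subset\Omega$ and $T>0$, we write $Q_T=\Omega\times(0,T)$, $q_T=\omega\times(0,T)$ and $\Sigma_T=\partial\Omega\times(0,T)$. Vector fields and their spaces are printed in bold. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$ in the space variables.

We consider the Stokes system with viscosity $\nu>0$:
\begin{equation}\label{stokes}
\left\{\begin{aligned}
&\by_t-\nu\Delta\by+\nabla p=\bff\,1_\omega,\quad\nabla\cdot\by=0\quad\text{in }Q_T,\\
&\by=\mathbf 0\quad\text{on }\Sigma_T,\qquad\by(\cdot,0)=\by_0\quad\text{in }\Omega .
\end{aligned}\right.
\end{equation}
Let $\HH(\Omega)$ and $\V(\Omega)$ be the closures, in $\LL^2$ and in $\HH^1$, of the smooth solenoidal fields with compact support in $\Omega$. For $\by_0\in\HH(\Omega)$ and $\bff\in\LL^2(q_T)$, the system has a unique weak solution in $C([0,T];\HH(\Omega))\cap L^2(0,T;\V(\Omega))$. It is null controllable at time $T$ when the following holds:
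\begin{center}\it
every $\by_0\in\HH(\Omega)$ admits a control $\bff\in\LL^2(q_T)$ for which $\by(\cdot,T)=\mathbf 0$.
\end{center}
One can then achieve $\|\bff\|_{\LL^2(q_T)}\le C\|\by_0\|$, and the best $C$ is the \emph{cost}.

In smooth domains, the Stokes system behaves like the heat equation. It is null controllable for all $\omega$ and $T$ \cite{FI,FGIP}. It satisfies the Lebeau--Robbiano spectral inequality, and its cost is at most $Ce^{C/T}$ \cite{CSL}. We refer to \cite{CSZ} for measurable control sets and to \cite{LRR} for other boundary conditions. The negative results known to us in bounded domains concern controls with some components removed \cite{LZ}.

For the heat equation, the smoothness of the boundary may be replaced by a sign condition. Apraiz, Escauriaza, Wang and Zhang \cite{AEWZ} treat Lipschitz domains which are locally star-shaped. For a globally star-shaped domain, their argument gives the following, as we check in Section \ref{sec5}.

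\begin{proposition}\label{heat}
Let $R_0$ be positive and continuous, let $\omega\subset\Omega_{R_0}$ be nonempty and open, and let $T>0$. For every continuous $R\ge R_0$, the Dirichlet heat equation in $\Omega_R$ is null controllable from $\omega$ at time $T$. The cost is bounded in terms of $R_0$, $\max R$, $\omega$ and $T$ only.
\end{proposition}

It is natural to ask whether the pressure is only a technical obstacle to the same statement for \eqref{stokes}. The question also arises from the least-squares method of M\"unch and Pedregal \cite{MP}. Their error functional can be written in any bounded domain, and unique continuation shows that its critical points are controlled solutions. However, the convergence of their descent method requires knowing beforehand that the error vanishes somewhere.

Our main result is that the pressure is a true obstruction.

\begin{theorem}\label{main}
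Let $R_0\in C^\infty(\mathbb S^2)$ be positive, let $\xi_*\in\mathbb S^2$, $\bx_*=R_0(\xi_*)\xi_*$ and $\varepsilon>0$. There exist
$$R\in C(\mathbb S^2)\cap C^\infty(\mathbb S^2\setminus\{\xi_*\}),\qquad R_0\le R\le R_0+\varepsilon,$$
and $\by_0\in\V(\Omega_R)$ with the following property. Let $\nu,T>0$, and let $\omega\subset\Omega_R$ be any open set such that $\bx_*\notin\overline{\omega\setminus\Omega_{R_0}}$. Then no $\bff\in\LL^2(q_T)$ drives the solution of \eqref{stokes} to zero at time $T$.
\end{theorem}

The control may thus act on the whole of $\Omega_{R_0}$, and also everywhere outside a small ball around $\bx_*$. We know of no earlier domain in which the heat equation is null controllable and \eqref{stokes} is not.

\begin{corollary}\label{cor}
\begin{enumerate}
\item For a residual set of positive continuous functions $R$, in the uniform topology, \eqref{stokes} is not null controllable from any $\omega\Subset\Omega_R$ at any time.
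\item Fix $R_0,\varepsilon,\nu,T$ as above and $\omega=\Omega_{R_0}$. The cost for \eqref{stokes} is unbounded over the \emph{smooth} functions $R$ with $R_0\le R\le R_0+\varepsilon$.
\end{enumerate}
\end{corollary}

The domain of Theorem \ref{main} is not Lipschitz at $\bx_*$. We make no claim about Lipschitz domains, which are the setting of \cite{MP}, nor about dimension two.

Let us describe the mechanism. We attach thin radial fingers to $\Omega_{R_0}$. A finger of opening $h$ is widest at its tip, where it traps a swirling mode with eigenvalue $\lambda\asymp h^{-2}$. This mode leaks toward the base with size $e^{-c\sqrt\lambda}$, which is compatible with null controllability. Now an incompressible fluid, unlike heat, travels along a narrow pipe with Dirichlet walls without exponential loss. We surround the finger by many pipes, in which the mode drives fluxes of alternating signs. The alternation makes these fluxes invisible at a distance. Closer to the base, we use them to produce a small azimuthal force, tuned so as to reduce the leak to $e^{-N\lambda}$, with $N$ arbitrary.

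Three ingredients come from elsewhere. The removal of slowly decaying modes one after another recalls the counterexample of Pli\'s \cite{Plis} to unique continuation. The tuning is a moment problem in the spirit of Fattorini and Russell \cite{FR}. The replacement of a friction term by thin obstacles is the homogenization phenomenon studied by Cioranescu and Murat \cite{CM} and, for fluids, by Allaire \cite{Al}.

In Section \ref{sec2}, we reduce the construction of a finger to an eigenvalue problem with a radially monotone friction (Proposition \ref{brink}). Section \ref{sec3} studies the pipes, and Section \ref{sec4} solves the eigenvalue problem. Section \ref{sec5} proves the statements above and returns to the least-squares functional.

\section{A Brinkman reformulation}\label{sec2}

We use spherical coordinates $(r,\vartheta,\varphi)$ and the variable $s=-\log r$, which increases from the tip of the finger to its base. For $\ell\in(0,1)$ and a small $h'>0$, the finger is
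$$\F=\{0<s<10\ell,\ \vartheta<h'\}.$$
Let $\widehat\V$ be the space of solenoidal fields in $\HH^1(\F)$ which vanish on $\partial\F$, except possibly on the base $s=10\ell$. We set $M=2I-\be_r\otimes\be_r$.

A \emph{resistance} is a finite nonnegative measure $\mu\in H^{-1}(\F)$ of the form $d\mu=dr\,m_r(d\xi)$, where the measures $m_r$ on $\mathbb S^2$ are nondecreasing in $r$. A \emph{radial set} is an open subset of $\{0<r<1,\ \vartheta<h'\}$ which is stable under $\bx\mapsto\varrho\bx$ for $0<\varrho\le1$.

\begin{proposition}\label{brink}
Let $\ell\in(0,1)$ and $N\ge1$. For every small enough $h$, there exist $h'\in(h,2h)$, a resistance $\mu$, a number $\lambda\ge N$ and $\bu\in\V(\F)$ with $\|\bu\|=1$, such that
\begin{equation}\label{qb}
\Bigl|(\nabla\bu,\nabla\by)+\int M\bu\cdot\by\,d\mu-\lambda(\bu,\by)\Bigr|\le\tfrac12e^{-N\lambda}\|\nabla\by\|,\qquad\forall\by\in\widehat\V .
\end{equation}
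\end{proposition}

This is proved in Sections \ref{sec3} and \ref{sec4}. Here we show that the resistance can be traded for geometry.

\begin{proposition}\label{finger}
With the same $h'$ and $\lambda$, there exist a radial set $\OO$ and a solenoidal $\bu\in C_c^\infty(\OO\cap\F)$ with $\|\bu\|=1$, such that
$$|(\nabla\bu,\nabla\by)-\lambda(\bu,\by)|\le e^{-N\lambda}\|\nabla\by\|$$
for all smooth $\by\in\widehat\V$ vanishing outside $\OO$.
\end{proposition}

The tool is a conical version of Allaire's theorem.

\begin{lemma}\label{rods}
Let $m(r,\xi)$ be smooth, positive and nondecreasing in $r>0$, and let $\bu\in C_c^\infty(\F)$ be solenoidal. There exist radial sets $\OO_\delta$ and solenoidal $\bu_\delta\in C_c^\infty(\OO_\delta\cap\F)$ such that, as $\delta\to0$, $\bu_\delta\to\bu$ in $\LL^2$ and
$$(\nabla\bu_\delta,\nabla\by)=(\nabla\bu,\nabla\by)+(r^{-2}m\,M\bu,\by)+o(1)\|\nabla\by\|,$$
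uniformly over the smooth $\by\in\widehat\V$ vanishing outside $\OO_\delta$.
\end{lemma}

\pf{Proof of Lemma \ref{rods}} Let the directions $\xi_i$ form a square grid of mesh $\delta$ in an equal-area chart of $\{\vartheta<2h'\}$. Around $\xi_i$, take Cartesian coordinates $(\bx',z)$ with $\be_3=\xi_i$, and put $d=|\bx'|$. Fix a smooth $\beta$ with $\beta=0$ on $(-\infty,0]$ and $\beta'=1$ on $[1,\infty)$. For $z>0$, set
$$\eta=\log\frac{c\,\delta z}{d},\qquad L(z)=\frac{2\pi}{\delta^2m(z,\xi_i)},\qquad\chi_i=\frac{\beta(\eta)-\beta(\eta-L)}{L},$$
with $c$ so small that the tubes $\{\eta\ge0\}$ are disjoint.

We obtain $\OO_\delta$ by removing the rods $\{\eta\ge L+2,\ s\le10\ell\}$ from the cone $\{0<r<1,\ \vartheta<h'\}$. It is a radial set, since $\eta$ is invariant under dilations and $L$ is nonincreasing.

The field
$$\mathbf P_i=\int_0^1\bigl[(u_1x_2-u_2x_1)\be_3+\tau u_3(-x_2,x_1,0)\bigr]d\tau,\qquad\text{with $\bu$ evaluated at }(\tau\bx',z),$$
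satisfies $\curl\mathbf P_i=\bu$. Put $\bc_i=\curl(\chi_i\mathbf P_i)$ and $\bu_\delta=\bu-\sum_i\bc_i$. As $\chi_i=1$ for $\eta\ge L+1$, the field $\bu_\delta$ vanishes near the rods. Its support lies within $O(\delta)$ of that of $\bu$.

For $\eta\le L$, we have $|\nabla_{\bx'}^a\partial_z^b\chi_i|\le C\delta^2(1+\eta)d^{-a}$ in the tube. The zone $\eta\ge L$ has radius $O(e^{-c/\delta^2})$, and the same derivatives are $O(\delta^{-C}d^{-a})$ there. This zone therefore contributes $o(1)$ to each of the remainders below, which we write only for $\eta\le L$. First, $|\bc_i|\le C\delta^2(1+\eta)$, so that $\bu_\delta\to\bu$ in $\LL^2$.

From now on $\bu=(\bu',u_3)$ and $M$ are evaluated on the axis, and a dot denotes $\partial_\eta$ at fixed $L$. Let
$$\varpi=\dot\chi_i-\tfrac12\ddot\chi_i,\qquad\mathbf B=\frac{2(u_1x_2-u_2x_1)\be_3-u_3\,\bx'\times\be_3}{d^2},\qquad\Pi=-\frac{2\,\bu'\cdot\bx'}{d^2}.$$
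Keeping the part of $\mathbf P_i$ which is linear in $\bx'$, and only the derivatives in $\bx'$, we find
$$\curl\bc_i=\varpi\mathbf B+O(\delta^2(1+\eta)).$$
At fixed $z$, one has $\curl\mathbf B=\nabla\Pi$ off the axis, and $\bx'\times\mathbf B-\Pi\bx'=2\bu'+u_3\be_3=M\bu$. Hence
$$\curl(\varpi\mathbf B)=-\dot\varpi\,d^{-2}M\bu+\nabla(\varpi\Pi)+O(\delta^2/d).$$
Summed over $i$, the first remainders tend to zero in $\LL^2$ and the second ones in $\LL^{3/2}$. Since $(\nabla\bc_i,\nabla\by)=(\curl\bc_i,\curl\by)$ and $\by$ is solenoidal, we get
$$(\nabla(\bu_\delta-\bu),\nabla\by)=\sum_i(\dot\varpi\,d^{-2}M\bu,\by)+o(1)\|\nabla\by\|.$$

The function $\dot\varpi=O(\delta^2)$ is supported in two rings. The inner ring, $L\le\eta\le L+1$, has a radius comparable to that of the rod, on which $\by=0$. By the Poincar\'e inequality in each section, it contributes at most $C\delta^2\|\nabla\by\|_{L^2(\text{tube})}$. The sum over $i$ is $O(\delta)\|\nabla\by\|$.

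On the outer ring, $0\le\eta\le1$, the function $\dot\varpi d^{-2}$ is bounded, and its integral over a section is $2\pi/L=\delta^2m(z,\xi_i)$. The sum of the outer contributions thus converges to $r^{-2}mM\bu$ weakly in $\LL^2$, hence strongly in the dual of $\HH^1(\F)$. \qed

\medskip
\pf{Proof of Proposition \ref{finger}} Each of the following steps changes the constant in \eqref{qb} as little as we wish. We first replace $\bu$ by a smooth solenoidal field with compact support in $\F$. We then extend $m_r$ by zero outside $\{\vartheta<h'\}$ and for $s\ge10\ell$, and freeze it beyond the support of $\bu$. We average the resulting measure smoothly over rotations and dilations close to the identity, and add a small positive constant to $m$. This preserves the monotonicity, and approximates $\mu$ in $H^{-1}$, near the support of $\bu$, by smooth densities $r^{-2}m$. It remains to apply Lemma \ref{rods} and to normalize. \qed

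\section{Transport of a flux along the finger}\label{sec3}

Fix $\ell$ and $N$, and set
$$K=16N/\ell^2,\qquad n=\lceil h^{-A}\rceil,\qquad\Lambda=n^A,\qquad h'=h+1/n .$$
In this section and the next one, the positive constants $C,c$, including those in exponents, depend only on $\ell$ and $N$. \emph{The number $A$ is chosen large in terms of these constants, and then $h$ is chosen small.} Thus $n$ dominates the powers $h^{-C}$, and $\Lambda$ dominates the powers $n^C$, while $\Lambda$ remains polynomial in $1/h$.

\subsection{The pipes}
We divide $\F$ into the core $\CC=\{\vartheta<h\}$, the membrane $\Gamma=\{\vartheta=h\}$ and the sleeve $\Sl=\{\vartheta>h\}$. We consider the resistance
\begin{equation}\label{mu0}
d\mu_0=\Lambda\,\delta_h(d\vartheta)\,dr\,d\varphi+\frac{8\Lambda}n1_\Sl\,dr\,d\vartheta\,d\varphi+\Lambda^2\,1_{\Sl\cap\{s\le8\ell\}}\sum_{k=0}^{2n-1}\delta_{k\pi/n}(d\varphi)\,dr\,d\vartheta .
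\end{equation}
The last term describes \emph{walls}, which cut the sleeve into $2n$ pipes. We write
$$\Lop_\lambda\bu(\by)=(\nabla\bu,\nabla\by)+\int M\bu\cdot\by\,d\mu_0-\lambda(\bu,\by),$$
and identify a field $\bff\in\LL^2$ with the functional $(\bff,\cdot)$.

A field is \emph{odd} about a meridian plane if $y_r,y_\vartheta$ are odd and $y_\varphi$ is even about it. It is \emph{even} if the opposite parities hold. We use two symmetry classes:
\begin{itemize}
\item class 1 consists of the fields which are odd about all the planes $\varphi=k\pi/(2n)$;
\item class 2 consists of those which are odd about these planes for $k$ even, and even for $k$ odd.
\end{itemize}
The corresponding subspaces $\V_1,\V_2$ of $\V(\F)$ are orthogonal in $\LL^2$ and for $\Lop_\lambda$. Their sum is the space of fields which are odd about the planes $\varphi=k\pi/n$.

Let $\langle\cdot\rangle$ be the mean in $\varphi$. We put $\overline\by=\langle y_\varphi\rangle\be_\varphi$ and $\widetilde\by=\by-\overline\by$, and call $\by$ a \emph{swirl} if $\by=\overline\by$. Swirls are of class 1, and $\overline\by=0$ in class 2.

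A \emph{weight} is a $C^{1,1}$ function $\Psi(s)$ with $|\Psi'|+|\Psi''|\le h^{-6}$. For $\by\in\V_i$ and for a functional $g$ on $\V_i$, set
$$\|\by\|_\Psi^2=\|e^\Psi\nabla\by\|^2+\int e^{2\Psi}M\by\cdot\by\,d\mu_0,\qquad\|g\|^*_\Psi=\sup_{\by\in\V_i}\frac{|g(\by)|}{\|\by\|_{-\Psi}}.$$
The Cartesian components of $\widetilde\by$ contain only azimuthal frequencies of modulus at least $n-1$, and the sleeve has width $1/n$. Arguing on each sphere, we obtain
\begin{equation}\label{poinc}
\|e^\Psi\by\|+n\|e^\Psi\widetilde\by\|+n\|e^\Psi\by\|_{L^2(\Sl)}+\Lambda^{1/2}\|e^\Psi\by\|_{L^2(\Gamma)}\le C\|\by\|_\Psi .
\end{equation}
From now on $0\le\lambda\le h^{-3}$. By \eqref{poinc}, $\Lop_\lambda\by(\by)\ge\frac12\|\by\|_0^2$ whenever $\by\in\V_i$ and $\overline\by=0$.

\begin{lemma}\label{agmon}
Let $\Psi$ be a weight and $\Theta=h^{-14}$.
\begin{enumerate}
\item For $\by\in\V_1$, we have $\|\by\|_\Psi\le h^{-C}\|\Lop_{-\Theta}\by\|_\Psi^*$.
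\item Let $\by\in\V_i$ with $\overline\by=0$, and $\bff\in\LL^2$. Assume either that $\by\in\V(\CC)$ and $\Lop_\lambda\by=\bff$ on $\V(\CC)$, or that $\Psi$ is constant for $s\le8\ell$ and $\Lop_\lambda\by=\bff$ on $\V_i$. Then $\|\by\|_\Psi\le Cn^{-1}\|e^\Psi\bff\|$.
\end{enumerate}
\end{lemma}

\pf{Proof} Let $Iy_r$ be the primitive of $y_r$ in $\varphi$ which vanishes at $\varphi=0$ if $i=1$, and at $\varphi=\pi/(2n)$ if $i=2$. The function $y_r$ is $2\pi/n$-periodic with zero mean. Hence, on each circle around the axis, the $L^2$ norms of $Iy_r$ and $\nabla Iy_r$ are at most $C/n$ times those of $y_r$ and $\nabla y_r$. For $\chi=\chi(r)$ of class $C^{1,1}$, the field
\begin{equation}\label{cut}
[\chi]\by=\chi\by-(\partial_r\chi)(Iy_r)\,r\sin\vartheta\,\be_\varphi
\end{equation}
is solenoidal and belongs to $\V_i$.

Write $\by^\sharp=[e^{2\Psi}]\by=e^{2\Psi}\by-\bc$. In all the cases considered, $\bc$ vanishes on the walls; in class 1, this is because $Iy_r=0$ for $\varphi=k\pi/n$. The other parts of $\mu_0$ are invariant under rotation. Therefore
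$$\|\bc\|_{-\Psi}\le Ch^{-12}n^{-1}\|\by\|_\Psi,\qquad\|e^{-\Psi}\bc\|\le Ch^{-6}n^{-1}\|e^\Psi\by\| .$$
It follows that $\|\by^\sharp\|_{-\Psi}\le h^{-C}\|\by\|_\Psi$, that $\|e^{-\Psi}\by^\sharp\|\le2\|e^\Psi\by\|$, and that
$$\Lop_0\by(\by^\sharp)\ge\tfrac12\|\by\|_\Psi^2-h^{-13}\|e^\Psi\by\|^2,\qquad(\by,\by^\sharp)\ge\tfrac12\|e^\Psi\by\|^2 .$$
Testing with $\by^\sharp$ gives (1). It also gives (2), since then $\|e^\Psi\by\|\le Cn^{-1}\|\by\|_\Psi$. \qed

\medskip
The decay we aim at is described by the weight
\begin{equation}\label{Phi}
\Phi(s)=h^{-1/2}\chi_1(s)+\frac K{h^2}\int_0^s\min\{(\tau-5\ell)_+,\ell\}\,d\tau .
\end{equation}
Here $\chi_1$ is a fixed smooth nondecreasing function, equal to $0$ for $s\le2\ell$ and to $1$ for $s\ge3\ell$.

The next lemma says that the membrane is almost a no-slip wall.

\begin{lemma}\label{dir}
Let $\Psi\in\{0,\Phi\}$ and let $J\subset[h,8\ell]$ be an interval. Let $\bff\in\LL^2$ be of class $i$, with $\overline\bff=0$, and vanish outside $\CC\cap\{s\in J\}$. There is $\D\bff\in\V_i$, linear in $\bff$ and vanishing outside $\CC\cap\{\operatorname{dist}(s,J)\le h/2\}$, such that
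$$\|\D\bff\|_\Psi+(n\Lambda)^{1/2}\|\Lop_\lambda\D\bff-\bff\|_\Psi^*\le h^{-C}\|e^\Psi\bff\| .$$
\end{lemma}

\pf{Proof} We solve $\Lop_\lambda\bu=\bff$ among the fields of $\V(\CC)$ of class $i$ with $\overline\bu=0$. By symmetry, the equation holds on all of $\V(\CC)$. Thus $-\Delta\bu-\lambda\bu+\nabla p=\bff$ in $\CC$, with $p$ odd and $2\pi/n$-periodic in $\varphi$. Lemma \ref{agmon} gives $\|e^\Psi\nabla\bu\|\le Cn^{-1}\|e^\Psi\bff\|$.

We use the local $H^2$ estimate for the Stokes system, in the interior or near a smooth no-slip boundary \cite[Sections IV.4--IV.5]{Ga}. For a ball $B$ of radius $\varrho=h^6$ away from the two ends of $\CC$, it reads
$$\|\nabla^2\bu\|_{L^2(B\cap\CC)}+\|\nabla p\|_{L^2(B\cap\CC)}\le C\bigl\||\bff+\lambda\bu|+\varrho^{-1}|\nabla\bu|+\varrho^{-2}|\bu|\bigr\|_{L^2(2B\cap\CC)}.$$
A weight has bounded oscillation on such balls. On $\CC\cap\{h/4<s<9\ell\}$, we conclude that
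$$\|e^\Psi(\nabla^2\bu,\nabla p)\|+n\|e^\Psi(\nabla\bu,p)\|\le h^{-C}\|e^\Psi\bff\|,$$
where the bound on $p$ comes from the Poincar\'e inequality in $\varphi$. By the multiplicative trace inequality on each sphere, the traction $\partial_{\mathbf n}\bu-p\mathbf n$, multiplied by $e^\Psi$, has norm at most $h^{-C}n^{-1/2}\|e^\Psi\bff\|$ in $L^2$ of the corresponding part of $\Gamma$.

Take $\D\bff=[\chi]\bu$, where $\chi=1$ within $h/4$ of $J$ and $\chi=0$ beyond $h/2$. The preceding estimates also hold for a weight $\Psi+\Psi_1$, with $\Psi_1=0$ on $J$ and $\Psi_1=h^{-3}$ beyond distance $h/4$. Hence all terms containing a derivative of $\chi$ carry a factor $e^{-h^{-3}}$. Up to such terms, an integration by parts in $\CC$ gives
$$\Lop_\lambda\D\bff(\by)-(\bff,\by)=\int_\Gamma\chi\,(\partial_{\mathbf n}\bu-p\mathbf n)\cdot\by .$$
We conclude by \eqref{poinc}. \qed

\subsection{Exchange between swirl and flux}
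Let $\sigma(\varphi)=\operatorname{sgn}\sin n\varphi$, and let $\sigma_n$ be $n\sin n\varphi$ truncated to $[-1,1]$. Then $|\sigma_n'|\le n^2$ and $\langle|\sigma-\sigma_n|^2\rangle\le C/n$. For $\by\in\V_2$, we define the alternating fluxes across the membrane and along the sleeve:
$$F_\by(r)=r\,\langle\sigma_ny_\vartheta\rangle\big|_{\vartheta=h},\qquad Q_\by(r)=\frac{r^2}{\sin h}\int_h^{h'}\langle\sigma y_r\rangle\sin\vartheta\,d\vartheta .$$

Let $\zeta$ be a fixed smooth function of $\vartheta/h$, equal to $0$ on $[0,h/2]$ and to $1$ on $[3h/4,h]$. To a Lipschitz function $b(s)$ supported in $[h,8\ell]$, we associate the friction coefficient
$$W_b=\frac{b(s)\,\sigma_n'(\varphi)\,\zeta(\vartheta)}{2r\sin\vartheta\,(h-\vartheta)}\,1_{\{\vartheta<h-n^{-6}\}}.$$
Multiplication by $W_b$ exchanges the two classes, and
\begin{equation}\label{Wb}
|W_b|+|\partial_rW_b|\le n^9(|b|+|b'|).
\end{equation}

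\begin{lemma}\label{conv}
Let $\bv=v(r,\vartheta)\be_\varphi$, with $v$ smooth for $h/2\le\vartheta\le h$ and $v(r,h)=0$. Let $\mathcal N$ be the $W^{1,\infty}$ norm of $bv/(h-\vartheta)$ on this range. There is $\bg$ of class $2$, vanishing outside $\CC\cap\{s\in\operatorname{supp}b\}$, such that $\|\bg\|\le Ch^{-1}\mathcal N$ and
$$(W_bM\bv,\by)=-2\pi\sin h\int b\;\partial_\vartheta v(r,h)\,F_\by\,dr+(\bg,\by),\qquad\forall\by\in\V_2 .$$
\end{lemma}

\pf{Proof} Put $q=b\,\sigma_n\zeta v/(h-\vartheta)$ and $\bg=W_bM\bv-1_\CC\nabla q$. The components $g_r$ and $g_\vartheta$ are $O(h^{-1}\mathcal N)$. The component $g_\varphi$ vanishes except for $h-n^{-6}<\vartheta<h$, where it is $O(n^2h^{-1}\mathcal N)$. Finally, $(1_\CC\nabla q,\by)=\int_\Gamma q\,y_\vartheta$, and the area element of $\Gamma$ is $r\sin h\,dr\,d\varphi$. \qed

\medskip
A swirl thus imposes an alternating pressure on the membrane. We now show that such a pressure, applied near the tip, is felt all along the pipes.

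Let $P=h^{-1}P_0(s/h)$, where $P_0\in C_c^\infty(1,2)$ is fixed, nonnegative and not zero. Let $r_w=e^{-8\ell}$, and let $p_*(r)$ solve
$$-(r^4p_*')'+4r^2p_*=4r^2P\quad\text{in }(r_w,1),\qquad p_*(r_w)=0,\quad p_*'(1)=0 .$$
We set $Q_*=-r^4p_*'/8$ and $F_*=Q_*'=r^2(P-p_*)/2$ on $(r_w,1)$, and extend both by zero. The Green function of this problem is positive on $(r_w,1]^2$. Consequently
\begin{equation}\label{Fstar}
F_*\le-c\quad\text{and}\quad|F_*|+|F_*'|\le C\qquad\text{on }Z=\{4\ell\le s\le7\ell\}.
\end{equation}

\begin{proposition}\label{carrier}
Let $\bff,\bg\in\LL^2$ be of class $2$ and vanish outside $\CC\cap\{h\le s\le2h\}$. Assume that $(\bff,\by)=2\pi\int PF_\by\,dr+(\bg,\by)$ for all $\by\in\V_2$. Then the solution $\bw\in\V_2$ of $\Lop_\lambda\bw=\Lambda\bff$ satisfies
\begin{equation}\label{car}
\|F_\bw-F_*\|_{L^2(Z)}+\|\bw\|_{L^2(\CC\cap Z)}\le h^{-C}n^{-1/4}(1+\|\bg\|).
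\end{equation}
\end{proposition}

\pf{Proof} Write $\|\by\|_\circ=\Lambda^{-1/2}\|\by\|_0$ and $\epsilon=h^{-C}n^{-1/4}$, where $C$ may increase from line to line.

\emph{Step 1: conservation of mass.} By \eqref{mu0}, the $L^2$ norms of $F_\by$ and $Q_\by$ are at most $C\|\by\|_\circ$. We multiply the identity
\begin{equation}\label{div}
\partial_r(r^2\sin\vartheta\,y_r)+\partial_\vartheta(r\sin\vartheta\,y_\vartheta)+\partial_\varphi(r\,y_\varphi)=0
\end{equation}
by $\sigma$ and integrate over a section of the sleeve. For $r>r_w$, the last term involves only the values of $y_\varphi$ on the walls. Replacing $\sigma$ by $\sigma_n$ in the second term, we get
$$\|Q_\by'-F_\by\|_{L^2(r_w,1)}\le C(h^{-1}\Lambda^{-1/2}+n^{-1/2})\|\by\|_\circ .$$
Since $p_*(r_w)=0$ and $Q_\by(1)=0$, this yields
\begin{equation}\label{oned}
\int\bigl(2r^{-2}F_*F_\by+8r^{-4}Q_*Q_\by-PF_\by\bigr)dr=\int_{r_w}^1p_*\,(Q_\by'-F_\by)\,dr=O(\epsilon)\|\by\|_\circ .
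\end{equation}

\emph{Step 2: an approximate solution.} There are smooth functions $Q_1,F_1$, compactly supported in $(e^{-10\ell},1)$ and with $C^2$ norms at most $n^C$, such that $F_1=Q_1'$ on $[r_w,1]$ and
$$\|Q_1-Q_*\|_{L^2}+\|F_1-F_*\|_{L^2}\le\epsilon,\qquad\|Q_1'-F_1\|_{L^2}\le h^{-C}n^{1/4}.$$
Indeed, near $r=1$ we cut off $Q_*$ over a length $n^{-1/2}$, using $Q_*(1)=0$. Below $r_w$, we continue $Q_*$ smoothly and cut off $Q_*$ and $Q_*'$ separately over the same length.

Let $\phi(\vartheta)$ be the trapezoidal function of integral $1$ supported in $[h,h']$, with ramps of length $n^{-2}$. Then $\int_h^{h'}|\phi-n|^2\le C$. We extend $\zeta$ to $[h,h']$ by $\zeta'=-\phi$, and define $\bz$ by
$$z_r=\frac{\sin h}{r^2\sin\vartheta}Q_1\phi\,\sigma_n,\qquad z_\vartheta=\frac{\sin h}{r\sin\vartheta}F_1\zeta\,\sigma_n,\qquad z_\varphi=-\frac{\sin h}r(Q_1'\phi+F_1\zeta')\int_{\pi/(2n)}^\varphi\sigma_n .$$
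This field satisfies \eqref{div}, belongs to $\V_2$ and vanishes on the walls. Moreover $\|\bz\|_{H^1}\le n^C$. On $\Gamma$, it equals $r^{-1}F_1\sigma_n\be_\vartheta$. In the sleeve, it differs from
$$n\,r^{-2}Q_*\,\sigma\,\frac{\sin\vartheta}{\sin h}\,\be_r$$
by at most $\epsilon$ in the norm $(n^{-1}\int_\Sl|\cdot|^2dr\,d\vartheta\,d\varphi)^{1/2}$.

The viscous term and the term in $\lambda$ contribute $O(n^C\Lambda^{-1/2})\|\by\|_\circ$ to $\Lambda^{-1}\Lop_\lambda\bz(\by)$. Hence $\|\bz\|_\circ\le h^{-C}$ and
$$\Lambda^{-1}\Lop_\lambda\bz(\by)=2\pi\int\bigl(2r^{-2}F_*F_\by+8r^{-4}Q_*Q_\by\bigr)dr+O(\epsilon)\|\by\|_\circ .$$

\emph{Step 3: conclusion.} Put $\bw'=\bw-\Lambda\D\bg$. By \eqref{oned} and Lemma \ref{dir},
$$|\Lambda^{-1}\Lop_\lambda(\bw'-\bz)(\by)|\le\epsilon(1+\|\bg\|)\|\by\|_\circ .$$
By coercivity, $\|\bw'-\bz\|_\circ\le\epsilon(1+\|\bg\|)$. Since $F_\bw=F_{\bw'}$ and $F_\bz=\langle\sigma_n^2\rangle F_1$, the bound on $F_\bw$ follows.

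Next, let $\bk\in\LL^2$ be of class 2 and vanish outside $\CC\cap Z$. The support of $\D\bk$ meets neither that of $\bff$ nor that of $\D\bg$. Thus $\Lop_\lambda\D\bk(\bw')=\Lop_\lambda\bw'(\D\bk)=0$, and Lemma \ref{dir} gives
$$|(\bk,\bw)|=|(\bk,\bw')|\le h^{-C}n^{-1/2}\|\bk\|\,\|\bw'\|_\circ .$$
This completes the proof of \eqref{car}. \qed

\medskip
We call \emph{carrier} any $\bw\in\V_2$ for which the left-hand side of \eqref{car} is at most $n^{-1/5}$.

\section{Construction of a strongly localized eigenfunction}\label{sec4}

\subsection{Swirls in the core}
Let $\alpha_j^2$ and $\eta_j$, $j\ge1$, be the Dirichlet eigenvalues and normalized eigenfunctions of $-\partial_\vartheta^2+U$ on $(0,h)$, where $U=3/(4\sin^2\vartheta)$.

We recall three facts about the Bessel function $J_\alpha$ for $\alpha\ge1$ \cite[Chapter XV]{Wa}. Its consecutive positive zeros differ by more than $\pi$. The first one exceeds $\alpha$. It is equivalent to $\alpha$ as $\alpha\to\infty$.

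Since $U-3/(4\vartheta^2)$ is bounded, $h\alpha_j$ is within $O(h^2)$ of the $j$-th positive zero of $J_1$, uniformly in $j$. Moreover, the multiplier $\vartheta\eta_j'$ gives $h\,\eta_j'(h)^2=\int(\eta_j'^2+\alpha_j^2\eta_j^2-(\vartheta U)'\eta_j^2)$, and $0\le-(\vartheta U)'\le CU$. Therefore
\begin{equation}\label{eig}
h\alpha_1\to3.83\ldots,\qquad\alpha_{j+1}-\alpha_j\ge3/h,\qquad\alpha_j^2\le h\,\eta_j'(h)^2\le C\alpha_j^2 .
\end{equation}
We expand a swirl in the core as
$$\bv=(2\pi r\sin\vartheta)^{-1/2}\sum_jv_j(s)\,\eta_j(\vartheta)\,\be_\varphi .$$
Then $(\bv,\bff)=\sum_j\int e^{-2s}v_jf_j\,ds$. Swirls are solenoidal, and the equation $-\Delta\bv-\lambda_0\bv=\bff$ becomes
\begin{equation}\label{ode}
-v_j''+(\alpha_j^2-\lambda_0e^{-2s})\,v_j=e^{-2s}f_j .
\end{equation}

On the full cone $\{s>0,\ \vartheta<h\}$, the Dirichlet eigenvalues for swirls are the squares of the positive zeros of the functions $J_{\alpha_j}$. We take for $\lambda_0$ the lowest one. It is simple, $h^2\lambda_0\to14.68\ldots$, and all the others exceed $\lambda_0+1$. For $s\ge\ell$, we have
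$$\gamma_j(s):=(\alpha_j^2-\lambda_0e^{-2s})^{1/2}\ge c\,\alpha_j,\qquad0\le\gamma_j'\le C/h .$$

Two estimates follow on multiplying \eqref{ode} by $e^{2\Psi}v_j$.

First, let $\bv\in\V(\CC)$ be a swirl and take $\Psi=\Phi$. We get
$$\|(e^\Phi v_j)'\|+\alpha_j^2\|e^\Phi v_j\|\le h^{-C}(\|e^\Phi f_j\|+\|e^\Phi v_j\|).$$
By \eqref{eig}, this controls $e^\Phi\partial_{\mathbf n}\bv$ in $L^2(\Gamma)$. Extending $\bv$ and $\bff$ by zero and using \eqref{poinc}, we obtain
\begin{equation}\label{reg}
\|\bv\|_\Phi+\Lambda^{1/2}\|\Lop_{\lambda_0}\bv-\bff\|_\Phi^*\le h^{-C}(\|e^\Phi\bff\|+\|e^\Phi\bv\|).
\end{equation}

Second, let $v_j\in H_0^1(0,\infty)$. Take $\Psi_0=\Phi+c(s-2\ell)_+/h$ on $[0,4\ell]$, with $c$ small, and keep $\Psi_0$ constant afterwards. Since $\gamma_j^2-\Psi_0'^2\ge ch^{-2}$ for $s\ge2\ell$, we have
\begin{equation}\label{ag}
\|e^{\Psi_0}v_j\|_{H^1(0,\infty)}\le h^{-C}\bigl(\|v_j\|_{L^2(0,2\ell)}+\|e^{\Psi_0}f_j\|_{L^2(0,\infty)}\bigr).
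\end{equation}

Let $\mathbf U_0$ be the normalized eigenfunction for $\lambda_0$, and let $U_0(s)$ be its only nonzero coefficient. Let $\bu_0=\chi_0\mathbf U_0$, where $\chi_0(s)$ is smooth, equal to $1$ for $s\le3\ell$ and to $0$ for $s\ge4\ell$. By \eqref{ag} and \eqref{reg},
\begin{equation}\label{u0}
\|\bu_0\|\to1,\qquad\|\bu_0\|_\Phi+\Lambda^{1/2}\|\Lop_{\lambda_0}\bu_0\|_\Phi^*\le h^{-C}.
\end{equation}
The multiplier $U_0'$ gives $U_0'(0)^2=2\lambda_0$. Since $\alpha_1^2-\lambda_0e^{-2s}=o(h^{-2})$ on $[0,2h]$, we have $|U_0|\asymp1$ on $[h,2h]$. We may therefore define $b^\circ$, supported in $[h,2h]$, by
\begin{equation}\label{tap}
-\sin h\;b^\circ\,\partial_\vartheta u_{0,\varphi}(r,h)=P .
\end{equation}
It satisfies $|b^\circ|+|(b^\circ)'|\le h^{-C}$.

\subsection{Cancellation of the slow modes}
Let $S_j(s)=\int_\ell^s\gamma_j$, and let $m\le C/h$ be the number of indices $j$ with $\gamma_j(6\ell)<K\ell h^{-2}$. On $[\ell,10\ell]$, the definition \eqref{Phi} gives the following alternative.
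\begin{itemize}
\item If $j>m$, then $S_j-\Phi$ is nondecreasing.
\item If $j\le m$, there is a unique $s_j\in(5\ell,6\ell)$ with $\gamma_j(s_j)=\Phi'(s_j)$. The function $S_j-\Phi$ is nondecreasing before $s_j$, and its derivative is at most $C$ after $s_j$.
\end{itemize}
For the last point, note that $\gamma_j^2\le\Phi'^2+\lambda_0$ and $\Phi'=K\ell h^{-2}$ for $s\ge6\ell$. Moreover, $Kh^{-2}(s_{j+1}-s_j)\ge\gamma_{j+1}(s_j)-\gamma_j(s_j)\ge\alpha_{j+1}-\alpha_j$, so that
\begin{equation}\label{sep}
s_{j+1}-s_j\ge3h/K .
\end{equation}

Let $\widehat\Phi=h^{-1/2}+K(s-5\ell)^2/(2h^2)$. Then $\widehat\Phi\ge\Phi$, with equality on $[5\ell,6\ell]$. Fix $\chi_2\in C_c^\infty(4\ell,7\ell)$ equal to $1$ near $[5\ell,6\ell]$. For $a\in\mathbb R^m$, put
$$b_a=\frac{\chi_2\,e^{-\widehat\Phi}}{r^{1/2}F_*}\sum_{i\le m}a_iE_i,\qquad E_i(s)=e^{-K(s-s_i)^2/(2h^2)}.$$
By \eqref{Fstar},
\begin{equation}\label{ba}
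|b_a|+|b_a'|\le h^{-C}|a|\,e^{-\Phi}1_Z .
\end{equation}

The following result says that a carrier allows us to solve the equation in class 1 with the decay $e^{-\Phi}$.

\begin{proposition}\label{inverse}
For every carrier $\bw$, there is a linear map $\mathcal R_\bw:g\mapsto(\bv,\rho,a)$ from $\V_1'$ to $\V_1\times\mathbb R\times\mathbb R^m$, depending continuously on $\bw$, such that
$$\Lop_{\lambda_0}\bv-\rho\bu_0-W_{b_a}M\bw=g\quad\text{on }\V_1,\qquad\|\bv\|_\Phi+|\rho|+|a|\le n^C\|g\|^*_\Phi .$$
\end{proposition}

We first treat swirls.

\begin{lemma}\label{moment}
Let $\bw$ be a carrier and let $\bff\in\LL^2(\CC)$ be a swirl. There exist a swirl $\bv\in\V(\CC)$, $\rho\in\mathbb R$ and $a\in\mathbb R^m$, linear in $\bff$ and continuous in $\bw$, such that
$$-\Delta\bv-\lambda_0\bv=\bff+\rho\bu_0+\overline{W_{b_a}M\bw}+\be\quad\text{in }\CC,$$
with $\|e^\Phi\bv\|+|\rho|+|a|\le n^C\|e^\Phi\bff\|$ and $\|e^\Phi\be\|\le e^{-c/h}\|e^\Phi\bff\|$.
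\end{lemma}

\pf{Proof of Lemma \ref{moment}} We split $\bff$ at $s=2\ell$ and treat the two parts separately.

\emph{Step 1: $\bff$ is supported in $\{s\le2\ell\}$.} Take $a=0$ and $\rho=-(\bff,\mathbf U_0)$. On the full cone, the equation with source $\bff+\rho\mathbf U_0$ has a solution of $\LL^2$ norm at most $\|\bff\|$. We multiply it by $\chi_0$. The required bounds follow from \eqref{ag}, because $\Psi_0-\Phi\ge c/h$ where $\chi_0$ varies.

\emph{Step 2: $\bff$ is supported in $\{s\ge2\ell\}$; reduction to moments.} Take $\rho=0$. On $[\ell,10\ell]$, we have $\int\gamma_j^{-1/2}|(\gamma_j^{-1/2})''|\le Ch$. The Liouville--Green theorem \cite[Chapter 6, Theorem 2.1]{Ol} then provides solutions of the homogeneous equation \eqref{ode} with
$$Y_j^\pm=\gamma_j^{-1/2}e^{\pm S_j}(1+O(h)),\qquad(Y_j^\pm)'=\pm\gamma_j^{1/2}e^{\pm S_j}(1+O(h)),$$
uniformly in $j$. Their Wronskian is $\kappa_j=2+O(h)$. Subtracting a multiple of $Y_j^+$ from $Y_j^-$, we get a solution $X_j$ which vanishes at $10\ell$ and satisfies $|X_j|\le C\gamma_j^{-1/2}e^{-S_j}$.

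Let $g_j$ be $e^{-2s}$ times the $j$-th coefficient of $\bff+\overline{W_{b_a}M\bw}$. We set
\begin{equation}\label{green}
\kappa_jv_j(s)=X_j(s)\int_\ell^sY_j^+g_j+Y_j^+(s)\int_s^{10\ell}X_jg_j ,
\end{equation}
and we shall choose $a$ so that
\begin{equation}\label{mom}
\int_\ell^{10\ell}Y_j^+g_j=0,\qquad j=1,\dots,m .
\end{equation}

Consider the kernel of the map $e^\Phi g_j\mapsto e^\Phi v_j$. For the second term of \eqref{green}, it is bounded because $S_j+\Phi$ is nondecreasing. For the first term, it is at most $C\exp\bigl((S_j-\Phi)(\tau)-(S_j-\Phi)(s)\bigr)$, with $\tau<s$. This is bounded if $j>m$, or if $s\le s_j$. If $j\le m$ and $s>s_j$, we use \eqref{mom} to replace $\int_\ell^s$ by $-\int_s^{10\ell}$. The same expression, now with $\tau>s$, is again bounded.

Thus $\|e^\Phi v_j\|\le C\|e^\Phi g_j\|$ for all $j$. On $[\ell,3\ell/2]$, both $v_j$ and $v_j'$ are $O(e^{-c/h})\|g_j\|$. We cut off there, which produces the error $\be$. In view of \eqref{Wb} and \eqref{ba}, it remains to solve \eqref{mom} with $|a|\le h^{-C}\|e^\Phi\bff\|$.

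\emph{Step 3: the moment problem.} Let $\mathbf Y_j$ be the swirl whose only nonzero coefficient, the $j$-th, is $Y_j^+/(e^{-\Phi}Y_j^+)(s_j)$. Then \eqref{mom} reads
$$(W_{b_a}M\mathbf Y_j,\bw)=-(\bff,\mathbf Y_j),$$
and $|(\bff,\mathbf Y_j)|\le C\|e^\Phi\bff\|$.

Put $G_j=e^{-\widehat\Phi}Y_j^+/(e^{-\Phi}Y_j^+)(s_j)$ and $x=(s-s_j)/h$. The derivative of $S_j-\widehat\Phi$ vanishes at $s_j$, and its second derivative is $-Kh^{-2}+O(h^{-1})$. Hence $G_j=\exp(-Kx^2/2+O(h(1+x^2)))$, and
\begin{equation}\label{gauss}
|\chi_2G_j-E_j|\le Ch\,e^{-Kx^2/4}\quad\text{on }\mathbb R .
\end{equation}
For $j\le m$ we have $\alpha_j\le Ch^{-2}$, so Lemma \ref{conv} applies to $b_a$ and $\mathbf Y_j$ with $\mathcal N\le h^{-C}|a|$. Since $\bw$ is a carrier,
$$(W_{b_a}M\mathbf Y_j,\bw)=-(2\pi\sin h)^{1/2}\eta_j'(h)\sum_ia_i\int\chi_2G_jE_i\,ds+O(h^{-C}n^{-1/5}|a|).$$
By \eqref{eig}, the factor in front of the sum has modulus at least $1$.

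Ingham's inequality \cite{In} states that $\int_{|\tau|<2\pi/\beta}|\sum a_ke^{\mathrm ix_k\tau}|^2d\tau\ge c_\beta|a|^2$ when the real numbers $x_k$ are $\beta$-separated. With Plancherel's identity and \eqref{sep}, it gives
$$\int_{\mathbb R}\Bigl|\sum a_iE_i\Bigr|^2ds\ge c\,h|a|^2 .$$
By \eqref{gauss}, \eqref{sep} and Schur's test, the matrix $(\int\chi_2G_jE_i)$ differs from the Gram matrix $(\int E_jE_i)$ by $O(h^2)$ in norm. The system \eqref{mom} is therefore invertible, and its inverse has norm at most $h^{-C}$. \qed

\medskip
\pf{Proof of Proposition \ref{inverse}} Given $g$, we solve $\Lop_{-\Theta}\bv_1=g$ in $\V_1$. By Lemma \ref{agmon}, $\|\bv_1\|_\Phi\le h^{-C}\|g\|_\Phi^*$. Put $\bff=(\Theta+\lambda_0)1_\CC\overline{\bv_1}$. By \eqref{poinc},
$$\|\Lop_{\lambda_0}\bv_1+\bff-g\|^*_\Phi\le h^{-C}n^{-1}\|g\|_\Phi^* .$$
Let $(\bv_2,\rho,a)$ be given by Lemma \ref{moment} for this $\bff$. The field $\bk=W_{b_a}M\bw$ is of class 1, and $\|e^\Phi\bk\|\le n^C|a|$. Let $\bv_3=\D\widetilde\bk$, with $\lambda=\lambda_0$, and $\bv=\bv_1+\bv_2+\bv_3$.

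By \eqref{reg} and Lemma \ref{dir}, $\|\bv\|_\Phi+|\rho|+|a|\le n^C\|g\|_\Phi^*$, and
$$\|\Lop_{\lambda_0}\bv-\rho\bu_0-\bk-g\|_\Phi^*\le\bigl(h^{-C}n^{-1}+n^C\Lambda^{-1/2}+Ce^{-c/h}\bigr)\|g\|_\Phi^*\le\tfrac12\|g\|^*_\Phi .$$
A Neumann series turns this approximate right inverse into an exact one. It converges uniformly in $\bw$, which gives the continuity. \qed

\subsection{The fixed point}\mbox{}
\pf{Proof of Proposition \ref{brink}} We look for the resistance and the eigenpair in the form
$$d\mu=d\mu_0+(\Lambda^{-2}+W)\,d\bx,\qquad W=\Lambda^{-4}W_{b^\circ}+\Lambda^5W_{b_a},$$
$$\lambda=\lambda_0+\rho,\qquad\bu=\bu_0+\bv-\Lambda^{-5}\bw .$$
Here $\bw\in\V_2$, and $(\bv,\rho,a)$ belongs to
$$\mathcal B=\{(\bv,\rho,a)\in\V_1\times\mathbb R\times\mathbb R^m:\ \|\bv\|_\Phi+|\rho|+|a|\le\Lambda^{-1/3}\}.$$

Since $\Phi\ge h^{-1/2}$ on $Z$, \eqref{ba} shows that $b_a$ and $b_a'$ are smaller than any power of $h$. By \eqref{Wb}, $|W|+|\partial_rW|\le\Lambda^{-3}$. Thus $r^2(\Lambda^{-2}+W)$ is positive and increasing in $r$, and $\mu$ is a resistance.

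The eigenvalue equation, tested on $\V_2$ and on $\V_1$, reads
\begin{align}
&\Lop_\lambda\bw+\Lambda^{-2}M\bw=(\Lambda W_{b^\circ}+\Lambda^{10}W_{b_a})M(\bu_0+\bv),\label{e2}\\
&\Lop_{\lambda_0}\bv-\rho\bu_0-W_{b_a}M\bw=g,\label{e1}
\end{align}
where
$$g=-\Lop_{\lambda_0}\bu_0+\rho\bv-\Lambda^{-2}M(\bu_0+\bv)+\Lambda^{-9}W_{b^\circ}M\bw .$$

Given $(\bv,\rho,a)\in\mathcal B$, we define $\bw$ by the coercive problem \eqref{e2}, so that $\|\bw\|_0\le n^C\Lambda$. Let $\bff=W_{b^\circ}M(\bu_0+\bv)$. By Lemma \ref{conv} and \eqref{tap}, and since $\|W_{b^\circ}M\bv\|\le1$, the field $\bff$ satisfies the hypothesis of Proposition \ref{carrier} with $\|\bg\|\le h^{-C}$. Moreover, $\bw$ differs from $\Lambda\Lop_\lambda^{-1}\bff$ by at most $n^C\Lambda^{-1}$ in the norm $\|\cdot\|_0$. Hence $\bw$ is a carrier.

By \eqref{u0}, and since $\Phi=0$ on the support of $b^\circ$, we have $\|g\|_\Phi^*\le h^{-C}\Lambda^{-1/2}$. Proposition \ref{inverse} then shows that $\mathcal R_\bw g\in\mathcal B$. The set $\mathcal B$ is convex and compact in $\LL^2\times\mathbb R^{1+m}$, and the map $(\bv,\rho,a)\mapsto\mathcal R_\bw g$ is continuous for this topology. Schauder's theorem gives a solution of \eqref{e2}--\eqref{e1}.

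The measure $\mu$ is invariant under the reflections in the planes $\varphi=k\pi/n$. The left-hand side of \eqref{qb} therefore vanishes for all $\by\in\V(\F)$. Also, $\|\bu\|\ge\|\bu_0+\bv\|\ge1/2$.

Let $\F'=\F\cap\{s>9\ell\}$. There $\bu_0=0$ and $\Phi\ge K\ell^2h^{-2}=16Nh^{-2}$. We apply Lemma \ref{agmon}(2) to \eqref{e2}, with a weight $\Psi$ equal to $0$ for $s\le8\ell$ and to $h^{-3}$ for $s\ge9\ell$. The term $\Lambda^{-2}M\bw$ is absorbed, and $\|\bw\|_\Psi\le n^C\Lambda$. Altogether,
$$\|\bu\|_{H^1(\F')}\le e^{-16N/h^2}.$$

Finally, let $\by\in\widehat\V$. Its flux through every section of $\F$ is zero. We cut it off in $\F'$ and correct the divergence with Bogovskii's operator. As $\F'$ is star-shaped with respect to a ball of radius $ch$, this right inverse of the divergence has norm at most $h^{-C}$ from the mean-zero functions of $L^2$ to $\HH_0^1$ \cite[Lemma III.3.1]{Ga}. We obtain $\by=\by_1+\by_2$, where $\by_1\in\V(\F)$, $\by_2$ vanishes outside $\F'$, and $\|\by_2\|_{H^1}\le h^{-C}\|\nabla\by\|$.

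Only $\by_2$ contributes to the left-hand side of \eqref{qb}, which is thus at most $\Lambda^3e^{-16N/h^2}\|\nabla\by\|$. Since $14\le h^2\lambda\le15$, we get \eqref{qb} after normalizing $\bu$. \qed

\section{Controllability problem and least-squares functional}\label{sec5}

\pf{Proof of Theorem \ref{main}} Choose distinct directions $\xi_k\ne\xi_*$ tending to $\xi_*$, and small numbers $\ell_k\to0$. We apply Proposition \ref{finger} around the axis $\xi_k$, with $\ell=\ell_k$ and $N=N_k$ large, and dilate the result by $\varrho_k=R_0(\xi_k)e^{11\ell_k}$.

We take $h_k\le\ell_k^2$ so small that the closed caps $\{\vartheta\le2h_k\}$ are disjoint and avoid $\xi_*$, and that $\varrho_k-\varepsilon\le R_0<\varrho_ke^{-10\ell_k}$ on the $k$-th cap. Call $\OO_k$, $\bu_k$ and $\lambda_k$ the dilated objects, with $\|\bu_k\|=1$.

The support of $\bu_k$ is a compact subset of $\OO_k$, which is open and stable under contractions toward the origin. By a partition of unity, we can therefore increase $R_0$ smoothly, inside the $k$-th cap, so that the new domain contains this support and is contained in $\Omega_{R_0}\cup\OO_k$. Doing so for all $k$ defines $R$. This function is smooth away from $\xi_*$. It is continuous at $\xi_*$ because $\varrho_k\to R_0(\xi_*)$.

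A smooth solenoidal field with compact support in $\Omega_R$ restricts, on each finger, to a test field allowed in Proposition \ref{finger}. If $N_k$ is large enough, we thus have $\lambda_k\ge k$ and, by density,
\begin{equation}\label{qm}
|(\nabla\bu_k,\nabla\by)-\lambda_k(\bu_k,\by)|\le e^{-k\lambda_k}\|\nabla\by\|,\qquad\forall\by\in\V(\Omega_R).
\end{equation}
The supports of the $\bu_k$ are disjoint, lie outside $\Omega_{R_0}$ and converge to $\bx_*$. By \eqref{qm}, $\|\nabla\bu_k\|\le1+\sqrt{\lambda_k}$. Hence
$$\by_0=\sum_ke^{-\lambda_k}\bu_k\in\V(\Omega_R).$$

For large $k$, $\bu_k$ vanishes on $\omega$. Any solution of \eqref{stokes} then satisfies
$$\Bigl|\frac d{dt}(\by,\bu_k)+\nu\lambda_k(\by,\bu_k)\Bigr|\le\nu e^{-k\lambda_k}\|\nabla\by\| .$$
If $\by(\cdot,T)=\mathbf 0$, it follows that
\begin{equation}\label{obst}
|(\by_0,\bu_k)|\le\nu\sqrt T\,e^{(\nu T-k)\lambda_k}\|\nabla\by\|_{\LL^2(Q_T)} .
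\end{equation}
The left-hand side equals $e^{-\lambda_k}$, which is impossible for large $k$. \qed

\medskip
The remaining proofs use a limiting argument, valid for both equations.

\begin{lemma}\label{limit}
Let $R_k\to R$ uniformly, all these functions being positive and continuous. Assume that the Stokes system, or the heat equation, is null controllable in $\Omega_{R_k}$ from $\omega\Subset\Omega_R$ at time $T$, with cost at most $C_0$ for all large $k$. Then the same holds in $\Omega_R$.
\end{lemma}

\pf{Proof} By density and weak compactness of the controls, it suffices to consider a smooth $\by_0$ with compact support in $\Omega_R$. The controls and the controlled solutions in $\Omega_{R_k}$, extended by zero, are bounded in $\LL^2(q_T)$ and in $L^2(0,T;\HH^1)$. A weak limit $\by$ vanishes outside $\overline{\Omega_R}$. Contracting its support toward the origin and mollifying, we see that $\by\in L^2(0,T;\V(\Omega_R))$. The weak formulation, which includes the conditions at $t=0$ and $t=T$, passes to the limit for test fields with compact support in $\Omega_R$. The scalar case is identical. \qed

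\medskip
\pf{Proof of Corollary \ref{cor}} (1) For integers $N\ge2$, let $\mathcal Z_N$ be the set of $R$ for which \eqref{stokes} is null controllable at time $N$, from $(1-1/N)\Omega_R$, with cost at most $N$. Null controllability from some $\omega\Subset\Omega_R$ at some time implies that $R\in\mathcal Z_N$ for some $N$.

If $R_k\in\mathcal Z_N$ and $R_k\to R$, then Lemma \ref{limit} applies with $\omega=(1-1/(2N))\Omega_R$. The closure of $\mathcal Z_N$ is thus contained in $\mathcal Z_{2N}$. By Theorem \ref{main}, the latter set has empty interior. Hence every $\mathcal Z_N$ is nowhere dense.

(2) Keep only the $k$-th finger, so that $R$ is smooth, and take $\by_0=\bu_k$. By \eqref{obst} and the energy inequality, every null control satisfies
$$1\le Ce^{(\nu T-k)\lambda_k}(1+\|\bff\|_{\LL^2(q_T)}),$$
with $C$ independent of $k$. \qed

\medskip
\pf{Proof of Proposition \ref{heat}} We may assume that $\omega\Subset\Omega_{R_0}$ and, by Lemma \ref{limit}, that $R$ is smooth. Let $u=\sum_{\lambda_j\le\lambda}a_je_j$ be a sum of Dirichlet eigenfunctions of the Laplacian. The function
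$$U=\sum a_j\lambda_j^{-1/2}\sinh(\sqrt{\lambda_j}\,x_4)\,e_j$$
is harmonic in the star-shaped cylinder $\Omega_R\times\mathbb R$ and vanishes on its boundary. Let $H(\varrho)$ be its $L^2$ norm on the intersection of the cylinder with the ball of radius $\varrho$ centered at the origin. By \cite[Lemma 3]{AEWZ}, for $\varrho_1<\varrho_2<\varrho_3$,
$$H(\varrho_2)\le H(\varrho_1)^\theta H(\varrho_3)^{1-\theta},\qquad\theta=\frac{\log(\varrho_3/\varrho_2)}{\log(\varrho_3/\varrho_1)}.$$
Take $\varrho_1=\frac12\min R_0$, $\varrho_2=1+\max R$ and $\varrho_3=2\varrho_2$. Then $\|u\|\le CH(\varrho_2)$ and $H(\varrho_3)\le Ce^{C\sqrt\lambda}\|u\|$.

The interior interpolation inequality of \cite{LR}, which uses no boundary condition, gives for some $\beta\in(0,1)$
$$H(\varrho_1)\le C\|u\|_{L^2(\omega)}^\beta\|U\|_{H^1(\Omega_{R_0}\times(-\varrho_2,\varrho_2))}^{1-\beta}.$$
Therefore $\|u\|\le Ce^{C\sqrt\lambda}\|u\|_{L^2(\omega)}$, with $C$ depending only on $R_0$, $\max R$ and $\omega$. This spectral inequality implies null controllability, with a cost depending only on $C$ and $T$ \cite{LR,Mi}. \qed

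\begin{remark}
The last implication holds for any positive self-adjoint generator. By Theorem \ref{main}, the spectral inequality of \cite{CSL} therefore fails for the Stokes operator in $\Omega_R$, although it holds in every smooth domain.
\end{remark}

We end with the functional of \cite{MP}. Let $L_0^2$ denote the functions of zero mean in $\Omega$. Let $\mathcal A$ be the set of triplets $(\by,p,\bff)$ with
$$\by\in L^2(0,T;\HH_0^1)\cap H^1(0,T;\HH^{-1}),\qquad p\in L^2(0,T;L_0^2),\qquad\bff\in\LL^2(q_T),$$
such that $\by(\cdot,0)=\by_0$ and $\by(\cdot,T)=\mathbf 0$. Let $\mathcal Y=L^2(0,T;\HH_0^1)\cap H^1(0,T;\LL^2)$, with the norm $\|(\bv_t,\nabla\bv)\|_{L^2(Q_T)}$. The error functional is
$$E(\by,p,\bff)=\tfrac12\|\by_t-\nu\Delta\by+\nabla p-\bff1_\omega\|^2_{\mathcal Y'}+\tfrac12\|\nabla\cdot\by\|^2_{L^2(Q_T)}.$$

\begin{proposition}
Let $R$, $\by_0$ and $\omega\ne\emptyset$ be as in Theorem \ref{main}. For all $\nu,T>0$, the infimum of $E$ over $\mathcal A$ is zero, $E$ has no critical point, and every minimizing sequence tends to infinity in norm.
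\end{proposition}

\pf{Proof} The set $\mathcal A$ contains $((1-t/T)\by_0,0,\mathbf 0)$. The two residuals define an affine map from $\mathcal A$ to $\mathcal Y'\times L^2(0,T;L_0^2)$. Let $(\bv,g)\in\mathcal Y\times L^2(0,T;L_0^2)$ annihilate the range of its linear part. Varying $\bff$, $p$ and $\by$ in turn, we find
$$\bv=0\quad\text{in }q_T,\qquad\nabla\cdot\bv=0\quad\text{and}\quad\bv_t+\nu\Delta\bv+\nabla g=0\quad\text{in }Q_T .$$
The vorticity of $\bv$ solves a backward heat equation and vanishes in $q_T$. Being analytic in $\bx$, it vanishes everywhere. Then $\bv$ is harmonic in $\bx$, so that $\bv=0$ and $g=0$. The range is thus dense, and $\inf E=0$.

The functional $E$ is convex and continuous. A critical point, or a weak limit of a bounded minimizing subsequence, would therefore be a zero of $E$. As in Lemma \ref{limit}, solenoidal fields of $\HH_0^1(\Omega_R)$ belong to $\V(\Omega_R)$. A zero of $E$ would thus be a controlled solution of \eqref{stokes}, which Theorem \ref{main} excludes. \qed

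\end{document}
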